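# Exact Exponential Bases for Regular Elliptic Problems: Among Bounded Convex Polygons, Only Triangles and Parallelograms

Claude

*Autonomous unpublished manuscript*

## Abstract

Boundary Ehrenpreis–Palamodov Gaussian processes (B-EPGPs) are priors built from finite sums of exponentials that satisfy a linear PDE and its boundary conditions exactly. We determine the bounded convex polygons on which such a basis can be complete for a heat- or wave-type system with a regular elliptic spatial part. The system has constant coefficients and may have any size and order. Each side may carry its own normal boundary conditions of Lopatinskii type. Unless the polygon is a triangle or a parallelogram, the closed span of the eigenfunctions that are smooth up to the boundary has infinite codimension in $L^2$. On every triangle and parallelogram, some such problem has a complete exponential basis.

For coercive self-adjoint second-order systems we also bound the asymptotic proportion of exponential eigenfunctions. It is at most $120/k^3$ on a convex $k$-gon with $k\ge16$, and its maximum on the regular hexagon is $1/6$. On every convex lattice polygon we construct such a system with a positive proportion.

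## 1 Introduction

Explicit solutions of boundary value problems have long been obtained by superposing plane waves. On a rectangle this gives the sine series, and reflections give similar series on three special triangles. For the Dirichlet Laplacian, no other polygon has a complete set of trigonometric eigenfunctions [3].

Such bases have recently become useful for regression. A Gaussian process (GP) with exponential features can be made to satisfy a linear PDE exactly [2]. Huang, Härkönen, Lange-Hegermann and Raiță [1] combine these features so that boundary conditions hold exactly too. Their method, B-EPGP, is proposed for general constant-coefficient systems on polygonal domains. They prove density for the heat and wave equations with Dirichlet or Neumann conditions on halfspaces and boxes, and they give a basis on a right isosceles triangle.

We ask how many more polygons can be reached when the equation and the boundary conditions are free to vary. The results for the Laplacian do not answer this. They rest on reflection or on the explicit corner expansion of the Laplacian, whereas a coupled anisotropic system has no reflection principle and no preferred Euclidean structure. Indeed, we will see that systems can have a positive proportion of exponential modes on polygons with arbitrarily many sides.

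We prove three results.

1. **Classification.** A bounded convex polygon carries a regular elliptic problem (Definition 2.1) with a complete exponential basis if and only if it is a triangle or a parallelogram (Theorem 3.2). On the other polygons, even the eigenfunctions that are merely smooth up to the boundary miss an infinite-dimensional space.
2. **An upper bound for partial bases.** For coercive self-adjoint second-order systems (Definition 2.2) on a convex polytope in $\mathbb R^d$ with $k$ facets, the proportion of exponential modes is $O_d(k^{-(d+1)/(d-1)})$, uniformly in the system (Theorem 3.5).
3. **A construction of partial bases.** Every convex lattice polygon carries such a second-order system for which the proportion is positive (Theorem 3.7).

## 2 Exact Priors and Regular Elliptic Problems

Let $L=L(\partial)$ be an $N\times N$ matrix of constant-coefficient operators of order $r$, and put $M=Nr$. A superscript $0$ denotes a principal part. We consider

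$$
\partial_t^p u+Lu=0\quad\text{in }[0,\infty)\times\Omega,\qquad p\in\{1,2\},\tag{1}
$$

with homogeneous boundary conditions. Function spaces consist of $\mathbb C^N$-valued functions.

**Definition 2.1.** Let $\Omega\subset\mathbb R^2$ be a bounded convex polygon. A *regular elliptic problem* on $\Omega$ consists of the following data.

- **(E1)** An operator $L$ with $\det L^0(\xi)\neq0$ for all $\xi\in\mathbb R^2\setminus\{0\}$.
- **(E2)** On each side, $M/2$ conditions $B_j(\partial)u=0$, where $B_j$ is a constant-coefficient row of order $m_j<r$. Let $\mathbf n$ be the inner normal, and let $(s,n)$ be tangential and inner normal coordinates. We require two properties.
  - *Normality:* for each $m$, the rows $B_j^0(\mathbf n)$ with $m_j=m$ are linearly independent.
  - *The Lopatinskii condition:* if $u=e^{\pm is}v(n)$ decays as $n\to\infty$, solves $L^0u=0$, and satisfies all $B_j^0u=0$ at $n=0$, then $u=0$.
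- **(E3)** A closed operator $\mathcal L$ in $L^2(\Omega)$ that acts as $L$ and has nonempty resolvent set. Every element of $D(\mathcal L)\cap C^\infty(\overline\Omega)$ satisfies the boundary conditions. Conversely, $D(\mathcal L)$ contains every $u\in C^r(\overline\Omega)$ that satisfies them and whose derivatives of order at most $r$ vanish at the vertices.

The conditions may differ from side to side, and $\mathcal L$ need not be self-adjoint. Examples include the Laplacian with Dirichlet, Neumann or Robin conditions, anisotropic elasticity with clamped or free sides, and the clamped plate. Any extra conditions that $\mathcal L$ imposes at the vertices count as part of the problem. A *root function* is a nonzero element of $\ker(\mathcal L-\lambda)^j$ for some $\lambda$ and $j$.

Our quantitative results concern the following class, in any dimension $d\geq2$.

**Definition 2.2.** Let $\Omega\subset\mathbb R^d$ be a bounded convex polytope with facets $F_i$, and write $\partial_0u=u$. An *energy problem* is the self-adjoint operator $\mathcal L$ of a form

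$$
a(u,v)=\sum_{j,l=0}^d\int_\Omega\langle A_{jl}\partial_lu,\partial_jv\rangle+\sum_i\int_{F_i}\langle R_iu,v\rangle
$$

on $\{u\in H^1(\Omega):\Pi_iu=0\text{ on }F_i\text{ for all }i\}$. The matrices $A_{jl}=A_{lj}^*$ and $R_i=R_i^*$ are constant, and the $\Pi_i$ are orthogonal projections. We assume that on every bounded convex polytope $C$ there are $c,c'>0$ with

$$
\sum_{j,l\ge1}\int_C\langle A_{jl}\partial_lu,\partial_ju\rangle\ge c\|u\|_{H^1(C)}^2-c'\|u\|_{L^2(C)}^2\qquad\text{for all }u\in H^1(C).
$$

This coercivity holds for positive definite tensors and, by Korn's inequality, for elasticity. Energy problems are bounded below and have compact resolvent. For $d=2$ they are regular elliptic problems, since coercivity implies ellipticity and the Lopatinskii condition.

A *smooth solution* of (1) is a solution $u\in C^\infty([0,\infty)\times\overline\Omega)$ with $u(t)\in D(\mathcal L)$ for all $t$. A B-EPGP prior is a Gaussian combination of smooth solutions that are finite sums of exponentials. We also allow polynomial factors. For such an exponential-polynomial solution, the functions $u(t)$ span a finite-dimensional $\mathcal L$-invariant space. They are therefore combinations of root functions that are themselves exponential polynomials. We call these root functions *exponential modes*.

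## 3 Exponential Bases on Polygons

### 3.1 Complete bases: triangles and parallelograms

The obstruction comes from comparing a corner with its supplement. It is easiest to see for the Laplacian.

**Example 3.1 (Obtuse corner).** In a sector of opening $\omega$, the homogeneous harmonic functions with Dirichlet conditions have degrees $\nu\in(\pi/\omega)\mathbb Z$. A polynomial among them vanishes on both complete boundary lines. It therefore solves the same problem in the supplementary sector, so $\nu\in(\pi/(\pi-\omega))\mathbb Z$. If $\omega>\pi/2$, the second progression is sparser than the first. Hence infinitely many of the solutions are not polynomials.

For a general system we need a substitute for the Euclidean angle. The form $\det L^0$ has $M$ projective zeros $\zeta_1,\dots,\zeta_M\in\mathbb C^2$, counted with multiplicity. By (E1), none is a multiple of a real vector. Thus each map $x\mapsto\zeta_j\cdot x$ is a real-linear isomorphism $\mathbb R^2\to\mathbb C$. It sends a given corner of $\Omega$ to a corner of some angle $\alpha_j\in(0,\pi)$. We call

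$$
\bar\alpha=\frac1M\sum_{j=1}^M\alpha_j
$$

the *$L$-angle* of that corner. For the Laplacian it is the usual angle.

**Theorem 3.2.** *Let $\Omega$ be a bounded convex polygon.*

*(a) Let $\mathcal L$ be a regular elliptic problem on $\Omega$, and suppose that some corner has $L$-angle greater than $\pi/2$. Then the closed span of the root functions that lie in $C^\infty(\overline\Omega)$ has infinite codimension in $L^2(\Omega)$.*

*(b) If $\Omega$ is neither a triangle nor a parallelogram, such a corner exists for every $L$ satisfying (E1).*

*(c) If $\Omega$ is a triangle or a parallelogram, some scalar second-order Dirichlet problem on $\Omega$ has an orthonormal basis of eigenfunctions that are finite sums of exponentials.*

In the self-adjoint case, this restricts every exact prior with smooth realizations, whether or not it is built from exponentials.

**Corollary 3.3.** *Let $\Omega$ be a bounded convex polygon other than a triangle or a parallelogram. Let $\mathcal L$ be a regular elliptic problem on $\Omega$ that is self-adjoint, bounded below, and has compact resolvent. Then there are infinitely many orthonormal eigenfunctions $\varphi_j$ such that*

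$$
\langle u(t),\varphi_j\rangle_{L^2(\Omega)}=0
$$

*for every smooth solution $u$ of (1), every $t\ge0$ and every $j$.*

Suppose that the realizations of a prior are smooth solutions. Among their linear combinations, the best $L^2(\Omega)$ approximation to the heat flow or standing wave that starts from $\varphi_j$ is zero, at every time. Neither more data nor trained frequencies can change this. The proofs are in Appendices A and B.

**Remark 3.4.** The missing solutions are ordinary eigenmodes, which are singular at a corner, and the error is measured on all of $\Omega$. Corollary 3.3 does not restrict priors with singular features. Nor does it restrict methods that impose boundary conditions approximately, such as the hybrid method of [1]. It is consistent with the density theorems proved there.

### 3.2 The proportion of exponential modes

An incomplete basis might still contain most of the modes. For an energy problem, let $\mathcal N(\Lambda)$ count the eigenvalues up to $\Lambda$ with multiplicity. Let $\mathcal N_{\exp}(\Lambda)$ be the dimension of the span of the exponential modes with eigenvalue at most $\Lambda$. Put

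$$
\delta(\mathcal L)=\limsup_{\Lambda\to\infty}\frac{\mathcal N_{\exp}(\Lambda)}{\mathcal N(\Lambda)}.
$$

A *cell* of $\Omega$ is a bounded convex polytope with nonempty interior, each of whose facets lies in the hyperplane of some facet of $\Omega$.

**Theorem 3.5.** *Let $\mathcal L$ be an energy problem on a bounded convex polytope $\Omega\subset\mathbb R^d$ with $k$ facets.*

*(a) For every cell $C$, we have $\delta(\mathcal L)\le|C|/|\Omega|$.*

*(b) If $d=2$ and $k\ge16$, then $\delta(\mathcal L)\le120/k^3$.*

*(c) For every $d\geq 2$, we have $\delta(\mathcal L)\le C_d\,k^{-(d+1)/(d-1)}$, where $C_d$ depends only on $d$.*

The proof is in Appendix C.

**Example 3.6 (Regular polygons).** For $k\ge5$, a side of the regular $k$-gon and the extensions of its two neighbours bound a triangular cell. Part (a) gives

$$
\delta(\mathcal L)\le\tfrac1k\tan\tfrac\pi k\tan\tfrac{2\pi}k .
$$

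This equals $1/\sqrt5$ for the pentagon and $1/6$ for the hexagon. The Dirichlet eigenfunctions of an equilateral triangle are trigonometric [3], and odd reflection turns them into eigenfunctions of the hexagon made of six copies. So the Dirichlet Laplacian attains $1/6$, and no energy problem on the regular hexagon does better.

### 3.3 Partial bases on lattice polygons

The upper bound cannot be replaced by zero for any number of sides.

**Theorem 3.7.** *Every bounded convex polygon with vertices in $\mathbb Z^2$ carries an energy problem with*

$$
\liminf_{\Lambda\to\infty}\frac{\mathcal N_{\exp}(\Lambda)}{\mathcal N(\Lambda)}>0.
$$

The system describes finitely many anisotropic membranes of shape $\Omega$, joined along their sides by continuity and balance of forces. Each mode that we construct is a single plane wave on each membrane. The details are in Appendix D.

## 4 Related Work on Explicit Eigenfunctions and Corners

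The closest earlier results concern the Laplacian. Bérard [6] showed that alcoves of affine reflection groups have trigonometric eigenbases. McCartin [3] classified the polygons with this property under Dirichlet or Neumann conditions. Rowlett, Blom, Nordell, Thim and Vahnberg [4] extended the Dirichlet classification to all dimensions. Recently, Whitton [5] showed that smoothness of the first Dirichlet eigenfunction up to the boundary already singles out McCartin's polygons, by combining corner exponents with the angle sum.

Theorem 3.2 also passes from corners to the angle sum. Its new ingredient is a bound on the angle that holds for all regular elliptic systems, whose exponents are not explicit. Continuing a boundary condition analytically along its whole line is an idea that goes back to Lamé and is used in [3, 4]. In Theorem 3.5 we combine it with Weyl's law in place of reflection.

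The analysis of elliptic problems near corners is due to Kondrat'ev [7]; see [8, 9] for systems. Costabel and Dauge [10] expressed the corner exponents of general elliptic systems as zeros of a determinant built from the roots of the symbol, and they used this to study cracks [11]. The determinant in Appendix A is a companion-matrix version of theirs. We are not aware of an earlier comparison of its zeros for supplementary sectors.

Among GP models, [1, 2] use exponential features. Gulian, Frankel and Swiler [12] expand the covariance in the eigenfunctions of the boundary value problem. In the setting of Corollary 3.3, a complete expansion of that kind must contain infinitely many singular features.

## 5 Summary

For regular elliptic problems with constant coefficients, the bounded convex polygons that admit complete exponential bases are exactly the affine images of the two treated in [1], the square and the right isosceles triangle. For energy problems, partial bases of positive density can be realized on all convex lattice polygons, but their density is $O(k^{-3})$ on a $k$-gon.

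We have not determined the optimal order of this decay. We have also not classified polytopes of dimension three or more, where products of simplices are the natural candidates. Systems that are elliptic only in the Douglis–Nirenberg sense, such as the Stokes system, lie outside our assumptions.

## Appendix A. Counting the exponents of a corner

Choose coordinates $(x,y)$ with the corner at the origin, so that it is the sector $\Gamma=\{0<\theta<\omega\}$ in polar coordinates $(\rho,\theta)$. Each ray carries the boundary conditions of its side. A *singular solution* with exponent $\nu\in\mathbb C$ is a function

$$
\sigma=\rho^\nu\big(\phi_0(\theta)+\phi_1(\theta)\log\rho\big),\qquad\phi_0,\phi_1\in C^\infty([0,\omega]),
$$

that is not a polynomial, solves $L^0\sigma=0$ in $\Gamma$, and satisfies $B_j^0\sigma=0$ on the rays.

**Proposition A.1.** *Assume (E1) and (E2). If the $L$-angle $\bar\alpha$ of $\Gamma$ exceeds $\pi/2$, there are singular solutions with arbitrarily large $\operatorname{Re}\nu$.*

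We first count the zeros of the determinants that will appear.

**Lemma A.2.** *Let $\mathbb C^M=V_+\oplus V_-$ and $S=S_+\oplus S_-$. Suppose that the eigenvalues of $S_+$ have positive imaginary part and those of $S_-$ have negative imaginary part. Let $\Theta$ be the sum of the absolute values of these $M$ imaginary parts. Let $\mathbf b_1,\mathbf b_2:\mathbb C^M\to\mathbb C^{M/2}$ be linear maps whose restrictions to $V_+$ and to $V_-$ are all invertible. Then the zeros of*

$$
D(\nu)=\det\begin{pmatrix}\mathbf b_1\\ \mathbf b_2e^{\nu S}\end{pmatrix},
$$

*counted with multiplicity, satisfy*

$$
\sum_{\operatorname{Re}\nu>0,\ |\nu|<R}\operatorname{Re}\frac1\nu=\frac{\Theta}{2\pi}\log R+O(1).
$$

*Proof.* Write $\mathbf b_i^\pm$ for the restrictions. Up to a nonzero constant,

$$
D(\nu)=e^{\nu\operatorname{tr}S_-}\det\begin{pmatrix}\mathbf b_1^+&\mathbf b_1^-e^{-\nu S_-}\\ \mathbf b_2^+e^{\nu S_+}&\mathbf b_2^-\end{pmatrix}.
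$$

For $\nu=i\eta$ with $\eta\to+\infty$, the off-diagonal blocks tend to zero. Hence $\log|D(i\eta)|=\eta\,|\operatorname{Im}\operatorname{tr}S_-|+O(1)$. Symmetrically, $\log|D(-i\eta)|=\eta\operatorname{Im}\operatorname{tr}S_+ +O(1)$. Thus

$$
\log|D(i\eta)D(-i\eta)|=\Theta\eta+O(1)\qquad(\eta\ge\eta_0).
$$

For $R$ not the modulus of a zero, Carleman's formula in the right half-plane [13, §3.7] states that

$$
\begin{aligned}
\sum_{\operatorname{Re}\nu>0,\ |\nu|<R}\Big(\operatorname{Re}\frac1\nu-\frac{\operatorname{Re}\nu}{R^2}\Big)
&=\frac1{2\pi}\int_{\eta_0}^R\Big(\frac1{\eta^2}-\frac1{R^2}\Big)\log|D(i\eta)D(-i\eta)|\,d\eta\\
&\quad+\frac1{\pi R}\int_{-\pi/2}^{\pi/2}\log|D(Re^{i\vartheta})|\cos\vartheta\,d\vartheta+O(1).
\end{aligned}
$$

The first term on the right is $(\Theta/2\pi)\log R+O(1)$. The function $D$ is entire, nonzero and of exponential type. By Jensen's formula it has $O(R)$ zeros in $|\nu|<R$, and $\int_0^{2\pi}\big|\log|D(Re^{i\vartheta})|\big|\,d\vartheta=O(R)$. So the second term on the right and the sum of the terms $\operatorname{Re}\nu/R^2$ are both $O(1)$. The remaining values of $R$ follow by monotonicity. ∎

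*Proof of Proposition A.1.*

**Step 1: homogeneous solutions.** Write $L^0=\sum_{l=0}^rQ_l\partial_x^{r-l}\partial_y^l$. The matrix $Q_r$ is invertible by (E1). For $c=(c_0,\dots,c_{r-1})\in(\mathbb C^N)^r=\mathbb C^M$, put

$$
Xc=c_0,\qquad Tc=\Big(c_1,\dots,c_{r-1},-Q_r^{-1}\sum_{l<r}Q_lc_l\Big).
$$

For a homogeneous operator $P=\sum_lP_l\partial_x^{m-l}\partial_y^l$, put $P[T]=\sum_lP_lXT^l$. Then $L^0[T]=0$, and $XT^lc=c_l$ for $l<r$.

The eigenvalues $\tau_j$ of $T$ are the roots of $\det L^0(1,\tau)$, with multiplicity, and none is real. Let $V_\pm$ be the spectral subspaces of $T$ for $\pm\operatorname{Im}\tau>0$.

Put $Z(\theta)=\cos\theta+T\sin\theta$. For $|\theta|<\pi$ its spectrum avoids $(-\infty,0]$, so principal logarithms and powers are defined. Let

$$
U(\nu)=X(x+yT)^\nu=\rho^\nu XZ(\theta)^\nu .
$$

With $(\nu)_m=\nu(\nu-1)\cdots(\nu-m+1)$, differentiation gives

$$
P(\partial)U(\nu)=(\nu)_m\,\rho^{\nu-m}P[T]\,Z(\theta)^{\nu-m}.\tag{2}
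$$

In particular, $L^0U(\nu)=0$. The derivatives of order $r-1$ of $U(\nu)c$ at $(1,0)$ are $(\nu)_{r-1}c_l$. Hence $U(\nu)c\ne0$ whenever $c\ne0$ and $\operatorname{Re}\nu>r$.

Let $\theta_1=0$ and $\theta_2=\omega$. Let $\mathbf b_i$ be the matrix with rows $B_j^0[T]Z(\theta_i)^{-m_j}$, where $B_j$ runs over the conditions on the ray $\theta=\theta_i$. Put $S=\log Z(\omega)$ and

$$
\mathcal M(\nu)=\begin{pmatrix}\mathbf b_1\\ \mathbf b_2e^{\nu S}\end{pmatrix}.
$$

By (2), the boundary values of $U(\nu)c$ are the entries of $\mathcal M(\nu)c$, multiplied by $(\nu)_{m_j}\rho^{\nu-m_j}$.

The eigenvalues of $S$ are $\log(\cos\omega+\tau_j\sin\omega)$. On $V_\pm$ their imaginary parts are $\pm\alpha_j$, where $\alpha_j$ is the angle of the image of $\Gamma$ under $(x,y)\mapsto x+\tau_jy$. These angles sum to $M\bar\alpha$.

**Step 2: each $\mathbf b_i$ is invertible on $V_\pm$.** Let $c$ lie in $V_+$ or in $V_-$, and suppose that $\mathbf b_ic=0$. Write $Z=Z(\theta_i)$, and consider

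$$
u=X\exp\big(\pm i(x+yT)Z^{-1}\big)c .
$$

For either sign, $L^0u=0$. In the coordinates $(x,y)=s(\cos\theta_i,\sin\theta_i)+n(-\sin\theta_i,\cos\theta_i)$, we have

$$
(x+yT)Z^{-1}=s+n\,(T\cos\theta_i-\sin\theta_i)(T\sin\theta_i+\cos\theta_i)^{-1}.
$$

The Möbius map applied to $T$ here preserves the upper and lower half-planes. For one choice of sign, therefore, $u$ decays along the inner normal.

At $n=0$ we have $B_j^0u=(\pm i)^{m_j}e^{\pm is}B_j^0[T]Z^{-m_j}c=0$. The Lopatinskii condition gives $u=0$. Taking derivatives of order $r-1$ at the origin gives $XT^lZ^{1-r}c=0$ for all $l<r$, so $c=0$.

Thus $\mathbf b_i$ is injective on both $V_+$ and $V_-$. Their dimensions sum to $M$, so both equal $M/2$, and the restrictions are invertible.

**Step 3: zeros that give singular solutions.** Let $\nu_0$ be a zero of $D=\det\mathcal M$ with $\operatorname{Re}\nu_0>r$. If $\nu_0\notin\mathbb Z$, then $U(\nu_0)c$ is a singular solution for every nonzero $c\in\ker\mathcal M(\nu_0)$.

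Next, choose a basis of $\mathbb C^M$ that begins with a basis of this kernel. The corresponding columns of $\mathcal M(\nu)$ are divisible by $\nu-\nu_0$, so

$$
\operatorname{ord}_{\nu_0}D\ge\dim\ker\mathcal M(\nu_0).\tag{3}
$$

Suppose that the inequality is strict. Then the matrix with those columns divided by $\nu-\nu_0$ is still singular at $\nu_0$. So there are $c\neq0$ and $c'$ with

$$
\mathcal M(\nu_0)c=0,\qquad\mathcal M'(\nu_0)c+\mathcal M(\nu_0)c'=0 .
$$

Put $c(\nu)=c+(\nu-\nu_0)c'$. Then $\mathcal M(\nu)c(\nu)$ vanishes to second order at $\nu_0$. Hence $\partial_\nu\big(U(\nu)c(\nu)\big)\big|_{\nu_0}$ satisfies the equation and the boundary conditions. Its coefficient of $\log\rho$ is $U(\nu_0)c\neq0$, so it is a singular solution.

**Step 4: the supplementary sector.** Suppose that the proposition fails. By Step 3, there is $\nu_*>r$ such that every zero of $D$ with real part above $\nu_*$ is an integer at which (3) is an equality.

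Let $\widetilde S=S\mp i\pi$ on $V_\pm$. Define $\widetilde{\mathcal M}$ and $\widetilde D$ with $\widetilde S$ in place of $S$. For integer $\nu$ we have $e^{\nu\widetilde S}=(-1)^\nu e^{\nu S}$, so $\widetilde{\mathcal M}(\nu)$ and $\mathcal M(\nu)$ have the same kernel. Inequality (3) also holds for $\widetilde{\mathcal M}$. Consequently, every zero of $D$ with real part above $\nu_*$ is a zero of $\widetilde D$ of at least the same order.

Lemma A.2 applies to $D$ with $\Theta=M\bar\alpha$. After exchanging $V_+$ and $V_-$, it applies to $\widetilde D$ with $\Theta=M(\pi-\bar\alpha)$. The zeros of $D$ with $0<\operatorname{Re}\nu\le\nu_*$ contribute at most $\sum\nu_*|\nu|^{-2}<\infty$. Therefore

$$
M\bar\alpha\log R\le M(\pi-\bar\alpha)\log R+O(1).
$$

This contradicts $\bar\alpha>\pi/2$. ∎

## Appendix B. Proof that singular solutions obstruct completeness

We keep the sector $\Gamma$. Fix $z$ in the resolvent set of $\mathcal L$, and give $D(\mathcal L^K)$ the Hilbert norm $\|u\|_K=\|(\mathcal L-z)^Ku\|_{L^2}$. This norm controls $\|\mathcal L^lu\|_{L^2}$ for $0\le l\le K$. Let $Y_K$ be the closure of $D(\mathcal L^K)\cap C^\infty(\overline\Omega)$ in this norm. We will show that the codimension of $Y_K$ is unbounded as $K\to\infty$.

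### B.1 Weighted estimates

For $\gamma\in\mathbb R$, let $W^l_\gamma$ be the space with norm

$$
\|v\|^2_{W_\gamma^l}=\sum_{|\beta|\le l}\int_\Gamma\rho^{2|\beta|-2\gamma-2}|\partial^\beta v|^2\,dx\,dy .
$$

Near the origin, $\rho^\nu$ belongs to this space exactly when $\operatorname{Re}\nu>\gamma$. Write $\operatorname{tr}W^l_\gamma$ for the space of traces on a ray, with the quotient norm. We use the following published result [7; 8, Ch. 6; 9, Ch. 3].

**Kondrat'ev's theorem.** *Let $L^0$ be a homogeneous elliptic system of order $r$ with constant coefficients. On each ray, let the $B_j^0$ be $M/2$ homogeneous constant-coefficient rows of orders $m_j<r$ satisfying the Lopatinskii condition. For every $\gamma$ outside a discrete set and every integer $l\ge r$, the map*

$$
(L^0,B^0):W^l_\gamma\to W^{l-r}_{\gamma-r}\times\prod_j\operatorname{tr}W^{l-m_j}_{\gamma-m_j}
$$

*is an isomorphism. The product runs over the conditions on both rays.*

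We call such $\gamma$ *admissible*. Let $\chi_\varepsilon=\chi(\rho/\varepsilon)$, where $\chi$ is smooth, equals $1$ on $[0,1]$ and vanishes on $[2,\infty)$. The operator

$$
\mathcal A_\varepsilon=\big(L^0+\chi_\varepsilon(L-L^0),\ B^0+\chi_\varepsilon(B-B^0)\big)
$$

differs from $(L^0,B^0)$ by $O(\varepsilon)$ in norm. Indeed, each missing derivative gains a factor $\rho\le2\varepsilon$, and the $\chi_\varepsilon$ are uniformly bounded multipliers. So $\mathcal A_\varepsilon$ is also an isomorphism for small $\varepsilon$.

We always take $\varepsilon$ so small that $\Omega$ and $\Gamma$ agree for $\rho<2\varepsilon$. Below, $\psi$ denotes a smooth cutoff that is supported in $\rho<\varepsilon$ and equals $1$ near the origin.

### B.2 Singular elements of the domain

**Lemma B.1.** *Let $\sigma$ be a singular solution with $\operatorname{Re}\nu>r$, and let $K\ge1$. There are $u\in D(\mathcal L^K)$ and $\gamma\in(\operatorname{Re}\nu,\operatorname{Re}\nu+1)$ such that $u-\sigma\in W^0_\gamma$ near the origin.*

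*Proof.* Choose an admissible $\gamma$ in that interval, and take $l=r+2$. The principal parts annihilate $\sigma$. The lower-order terms gain at least one power of $\rho$ and are cut off by $\chi_\varepsilon$. Hence $\mathcal A_\varepsilon\sigma$ belongs to the target space with weight $\gamma$. So there is $v\in W^{r+2}_\gamma$ with $\mathcal A_\varepsilon(\sigma+v)=0$.

In $\rho<\varepsilon$, the function $w=\sigma+v$ solves $Lw=0$ and satisfies the full boundary conditions. By elliptic regularity [14], it is smooth up to the rays away from the origin. Sobolev embedding on dyadic annuli gives $|\partial^\beta v|\le C\rho^{\gamma-|\beta|}$ for $|\beta|\le r$. Thus $w$ is $C^r$ up to the origin, where its derivatives of order at most $r$ vanish.

For $0\le l<K$, the traces $B_jL^l(\psi w)$ are smooth and compactly supported in the two open sides. We remove them with a correction.

On one side, the row $B_jL^l$ has order $\mu=m_j+lr$, and its coefficient of $\partial_n^\mu$ is $B_j^0(\mathbf n)L^0(\mathbf n)^l$. Since $m_j<r$, the order $\mu$ determines $m_j$ and $l$. By normality, the coefficients belonging to a given $\mu$ are linearly independent. We can therefore choose smooth compactly supported functions $h_0(s),h_1(s),\dots$ successively so that $\sum_{\mu<rK}h_\mu(s)n^\mu/\mu!$ has the given traces.

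Cut this function off to small $n$, and do the same on the other side. The sum is a function $h\in C^\infty(\overline\Omega)$ with the same traces under the $B_jL^l$ as $\psi w$. It vanishes near the vertices and near all other sides.

Put $u=\psi w-h$. For $l<K$, the function $L^lu$ satisfies the boundary conditions. For $l\ge1$, it is smooth and vanishes near the vertices. By (E3), $u\in D(\mathcal L^K)$. Near the origin, $u-\sigma=v$. ∎

### B.3 Limits of smooth elements

**Lemma B.2.** *Let $rK\ge2$. There is $\gamma>rK-2$ such that every $u\in Y_K$ satisfies $u-P\in W^0_\gamma$ near the origin for some polynomial $P$.*

*Proof.* The operator $L^K$, with the conditions $B_jL^l$ for $l<K$, satisfies the Lopatinskii condition. Indeed, if $v$ is a decaying solution of its principal problem, then $(L^0)^{K-1}v$ is a decaying solution of the original principal problem. It therefore vanishes, and induction on $K$ gives $v=0$.

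We apply Section B.1 to this problem, with $l=rK$ and an admissible $\gamma\in(rK-2,rK-1)$.

First let $u\in D(\mathcal L^K)\cap C^\infty(\overline\Omega)$. By (E3), it satisfies all the conditions $B_jL^lu=0$. Let $P$ be its Taylor polynomial of degree $rK-2$ at the origin, and let $|P|$ be the norm of its coefficient vector. Since $\gamma<rK-1$, the function $v=\psi(u-P)$ lies in $W^{rK}_\gamma$. We estimate its data in three parts.

- The terms $\psi L^Ku$ and $\psi L^KP$ have norm at most $C(\|u\|_K+|P|)$ in $W^0_{\gamma-rK}$. This is because the weight $\rho^{2(rK-1-\gamma)}$ is bounded on the support of $\psi$.
- The commutators with $\psi$, in the equation and in the boundary conditions, are supported away from the vertices. They obey the same bound by the local elliptic estimate up to a flat boundary [14].
- The remaining boundary data are the traces of $-\psi B_jL^lP$. They lie in the required trace spaces, because the data of $v$ and the commutators do. The polynomials of degree at most $rK-2$ with this property form a finite-dimensional vector space. Hence these traces have norm at most $C|P|$.

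The isomorphism $\mathcal A_\varepsilon$ now gives

$$
\|\psi(u-P)\|_{W^0_\gamma}\le C(\|u\|_K+|P|).\tag{4}
$$

For small $\eta$, let $\Gamma_\eta=\Gamma\cap\{\rho<\eta\}$. Scaling and (4) give

$$
c\,\eta^{rK-1}|P|\le\|P\|_{L^2(\Gamma_\eta)}\le\|u\|_{L^2}+C\eta^{\gamma+1}(\|u\|_K+|P|).
$$

Since $\gamma+1>rK-1$, a fixed small $\eta$ yields $|P|\le C\|u\|_K$. Thus $P$ and $\psi(u-P)\in W^0_\gamma$ depend linearly and continuously on $u$ in the norm $\|\cdot\|_K$. The conclusion passes to the closure. ∎

### B.4 Proof of Theorem 3.2

**(a)** Fix $q\ge1$. By Proposition A.1, there are singular solutions $\sigma_1,\dots,\sigma_q$ with $\operatorname{Re}\nu_1>r$ and $\operatorname{Re}\nu_{j+1}>\operatorname{Re}\nu_j+1$. Choose $K$ with $rK-2>\operatorname{Re}\nu_q+1$. Let $u_j$ and $\gamma_j$ be given by Lemma B.1.

We claim that the $u_j$ are linearly independent modulo $Y_K$. Suppose that $\sum a_iu_i\in Y_K$, and let $j$ be the first index with $a_j\ne0$. Near the origin, $u_j-\sigma_j$ and all $u_i$ with $i>j$ lie in $W^0_{\gamma_j}$. By Lemma B.2, there is a polynomial $P$ such that $a_j\sigma_j-P\in W^0_{\gamma_j}$ near the origin. We may discard the terms of $P$ of degree above $\gamma_j$.

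Substitute $\rho=e^{-t}$. For almost every $\theta$, the function $\rho^{-\gamma_j}(a_j\sigma_j-P)$ is then square integrable in $t$ on a half-line. It is also an exponential polynomial in $t$ whose exponents have nonnegative real part, so it vanishes. Thus $\sigma_j$ is a polynomial, which is a contradiction. Hence $Y_K$ has codimension at least $q$ in $D(\mathcal L^K)$.

Let $\mathcal E$ be the span of the root functions that lie in every $Y_K$. It contains all root functions in $C^\infty(\overline\Omega)$. Since $\mathcal L$ maps $Y_{K+1}$ into $Y_K$, the space $\mathcal E$ is a union of finite-dimensional $\mathcal L$-invariant subspaces. As $\mathcal L-z$ is injective, it follows that $(\mathcal L-z)\mathcal E=\mathcal E$.

The map $(\mathcal L-z)^K$ is an isometry of $D(\mathcal L^K)$ onto $L^2(\Omega)$, and it carries $\mathcal E$ onto $\mathcal E$. So the $L^2$ closure of $\mathcal E$ lies in $(\mathcal L-z)^KY_K$ and has codimension at least $q$. Since $q$ was arbitrary, (a) follows.

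**(b)** Let $\Omega$ have $k$ sides. Each of its $M$ linear images is a convex $k$-gon, so the $L$-angles sum to $(k-2)\pi$. If $k\ge5$, one of them exceeds $\pi/2$.

If $k=4$ and two opposite sides are not parallel, extend them until they meet. Together with one of the other two sides, the extensions bound a triangle outside $\Omega$. In every linear image, the interior angles at the ends of that side sum to more than $\pi$. The same then holds for the two $L$-angles, so one of them exceeds $\pi/2$.

**(c)** An affine map $x\mapsto gx+b$ takes $\Omega$ onto $(0,\pi)^2$ or onto $\{0<x_2<x_1<\pi\}$. On the square, the functions $\sin jx_1\sin lx_2$ form an orthogonal Dirichlet eigenbasis. By odd reflection in the diagonal, their antisymmetrizations with $j>l\ge1$ form one on the triangle. Pulling back and normalizing gives the required basis for $L=-\operatorname{div}(g^{-1}g^{-T}\nabla)$. ∎

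### B.5 Proof of Corollary 3.3

The space $\mathcal E$ is now a sum of subspaces of eigenspaces. So $\mathcal E^\perp$, which is infinite-dimensional by the preceding proof, has an orthonormal basis of eigenfunctions $\varphi_j$. Let $P_\lambda$ be the eigenprojections. It suffices to show that $P_\lambda u(t)\in Y_K$ for every smooth solution $u$ and every $K$.

Difference quotients of $u$ in $t$ converge in $L^2$, together with their images under $L$. Since $\mathcal L$ is closed, $\partial_tu$ is again a smooth solution. The identity $\mathcal Lu=-\partial_t^pu$ now shows that $u(t)\in D(\mathcal L^K)$ for all $K$. Hence $u(t)\in Y_K$.

Let $f$ be orthogonal to $Y_K$ in $D(\mathcal L^K)$, and put $y_\lambda(t)=\langle P_\lambda u(t),f\rangle_K$. Then

$$
\sum_\lambda y_\lambda(t)=0\quad(t\ge0),\qquad y_\lambda^{(p)}+\lambda y_\lambda=0 .
$$

By the Cauchy–Schwarz inequality, $\sum_\lambda(|y_\lambda(0)|+|y_\lambda'(0)|)<\infty$.

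For $p=1$, the sum is an absolutely convergent Dirichlet series, so every term vanishes. For $p=2$, the terms with $\lambda>0$ form an absolutely convergent trigonometric series, which is bounded. The finitely many terms with $\lambda\le0$ therefore have no growing part. Averaging against $e^{-i\xi t}$ over long intervals shows that all constant and oscillating parts vanish. What remains is a finite sum of distinct decaying exponentials, whose coefficients must vanish too.

Thus every $y_\lambda$ is zero, and so $P_\lambda u(t)\in Y_K$. ∎

## Appendix C. Proof of Theorem 3.5

We use Weyl's law for coercive forms [15]. For the coefficients of Definition 2.2, on a bounded convex polytope $C$ with any such boundary conditions, the number of eigenvalues up to $\Lambda$ is $(c_A|C|+o(1))\Lambda^{d/2}$. The constant $c_A>0$ depends only on the principal coefficients.

**(a)** Let $u$ be an exponential mode with eigenvalue $\lambda$. Let $\mathbf n^i$ be the outer unit normal of $F_i$. By Green's formula, $Lu=\lambda u$ in $\Omega$, and on $F_i$ we have

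$$
\Pi_iu=0,\qquad(I-\Pi_i)\Big(\sum_{j\ge1,\ l\ge0}\mathbf n^i_jA_{jl}\partial_lu+R_iu\Big)=0.\tag{5}
$$

By analyticity, the equation holds on $\mathbb R^d$, and (5) holds on the whole hyperplane of $F_i$.

Each facet of $C$ lies in the hyperplane of some $F_i$ and has outer normal $\pm\mathbf n^i$. Assign to it the projection $\Pi_i$ and the matrix $\pm R_i$, with the same sign. Together with the $A_{jl}$, this defines an energy problem on $C$ whose boundary conditions are again (5). By Green's formula, $u|_C$ is an eigenfunction of this problem with eigenvalue $\lambda$.

Restriction to $C$ is injective on exponential polynomials. So $\mathcal N_{\exp}(\Lambda)$ is at most the counting function of $C$. Weyl's law on $C$ and on $\Omega$ proves (a).

**(b)** Area ratios are affine invariant. By John's theorem, we may estimate them assuming that $\Omega$ contains a disc of radius $1$ and lies in a disc of radius $2$. Then $|\Omega|\ge\pi$, and the perimeter is at most $4\pi$.

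For each side, let $\ell$ be its length and let $\beta$ be the sum of the exterior angles at its ends. The numbers $\beta$ sum to $4\pi$. So some side has $\ell+\beta\le8\pi/k\le\pi/2$.

That side and the extensions of its neighbours bound a triangular cell $C$. It has base $\ell$, and its base angles sum to $\beta$. Hence

$$
|C|\le\frac{\ell^2}{4}\tan\frac\beta2\le\frac{\ell^2\beta}{2\pi}\le\frac1{2\pi}\cdot\frac4{27}\Big(\frac{8\pi}k\Big)^3 .
$$

Therefore $|C|/|\Omega|\le1024\pi/(27k^3)<120/k^3$.

**(c)** Reisner, Schütt and Werner [16] proved the following. If a convex polytope in $\mathbb R^d$ has $k\ge k_0(d)$ facets, one of its defining halfspaces can be dropped with a relative increase in volume of at most $c(d)\,k^{-(d+1)/(d-1)}$. The added region is a cell, so (a) applies. For $k<k_0(d)$, we use $\delta(\mathcal L)\le1$ and enlarge the constant. ∎

## Appendix D. Construction on lattice polygons

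We write $e^\perp$ for the rotation of $e$ by $\pi/2$. The forces on the sides will be balanced by the following weights.

**Lemma D.1.** *Let $e_1,\dots,e_m\in\mathbb Z^2$, with $m\geq2$, be primitive and pairwise nonparallel. There is a finitely supported function $w:\mathbb Z^2\to[0,\infty)$, positive at $(1,0)$ and $(0,1)$, such that*

$$
(\Phi w)(i,l):=\sum_{a\in\mathbb Z^2,\ a\cdot e_i=l}w(a)\,(a\cdot e_i^\perp)=0\qquad\text{for all }i\text{ and all }l\in\mathbb Z .
$$

*Proof.* Call $|l|/|e_i|$ the *height* of the entry $(i,l)$. The lattice points on the line $a\cdot e_i=l$ form a coset of $\mathbb Ze_i^\perp$.

**Step 1: an approximate solution.** Let $\phi\ge0$ be smooth, radial, compactly supported, and equal to $1$ on the unit disc. Put $w_0(a)=\phi(a/R)$ for large $R$. Then $(\Phi w_0)(i,l)$ is the sum, over a coset of $\mathbb Z$, of

$$
F(t)=t\,|e_i|^2\,\phi\big(R^{-1}(le_i/|e_i|^2+te_i^\perp)\big).
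$$

This function is odd, and $\|F^{(J)}\|_{L^1}=O_J(R^{2-J})$ uniformly in $l$. By Poisson summation, the entry is $O_J(R^{2-J})$ for every $J\ge2$. Only entries of height $O(R)$ are nonzero, so

$$
\|\Phi w_0\|_{\ell^1}=O_J(R^{3-J}).
$$

**Step 2: moving the errors inward.** Choose $\eta>0$ such that

$$
\kappa:=\eta+\max_{i\ne j}\frac{|e_i\cdot e_j|}{|e_i||e_j|}<1,
$$

and put $h_0=2\max_i|e_i|/\eta$.

Consider an entry $(i,l)$ of height $h\ge h_0$ with value $E\ne0$. Its line contains a lattice point $a$ such that $a\cdot e_i^\perp/|e_i|$ has sign opposite to $E$ and absolute value in $[\eta h/2,\eta h]$. Adding the positive mass $|E|/|a\cdot e_i^\perp|$ at $a$ cancels this entry. It changes only the entries $(j,a\cdot e_j)$ with $j\ne i$ besides. These have height at most $\kappa h$. Since $|a|\le2h$, each changes by at most $C|E|$, where $C$ depends only on the $e_j$ and $\eta$.

Do this simultaneously for all nonzero entries of height at least $h_0$. One such round multiplies the $\ell^1$ norm by at most a constant. It also reduces the largest height by the factor $\kappa$, or brings it below $h_0$.

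After $O(\log R)$ rounds we obtain a finitely supported $w_1\ge w_0$ for which $\Phi w_1$ is supported at heights below $h_0$. Moreover, $\|\Phi w_1\|_{\ell^1}\le R^{C'}\|\Phi w_0\|_{\ell^1}$, with $C'$ independent of $R$ and $J$. By Step 1, this tends to zero as $R\to\infty$.

**Step 3: the final correction.** Consider the images under $\Phi$ of finitely supported real functions. Those supported at heights below $h_0$ form a finite-dimensional space that does not depend on $R$. Fix preimages of a basis of this space. They give a function $w_2$ with $\Phi w_2=\Phi w_1$, which is supported in a fixed finite set and tends to zero as $R\to\infty$.

For large $R$, we have $w_1\ge1$ on that set and at $(1,0)$ and $(0,1)$. Then $w=w_1-w_2$ has the required properties. ∎

*Proof of Theorem 3.7.* Apply Lemma D.1 to the directions of the sides of $\Omega$. Let $G$ be the set of invertible matrices $g$ whose rows $a,b$ lie in the support of $w$. This set is finite and contains the identity. Put

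$$
m_g=w(a)w(b)(\det g)^2>0 .
$$

For $u=(u_g)_{g\in G}$, use the inner product $\sum_gm_g\int_\Omega u_g\overline{v_g}$ and the form

$$
\sum_gm_g\int_\Omega\langle g^{-T}\nabla u_g,\,g^{-T}\nabla v_g\rangle .
$$

On a side with direction $e$, require that $u_g=u_{g'}$ whenever $ge=g'e$. In the variables $\sqrt{m_g}\,u_g$, this is an energy problem. Its operator acts on $u_g$ as $-\operatorname{div}(g^{-1}g^{-T}\nabla)$. Its natural boundary conditions on that side are

$$
\sum_{g:\ ge=f}m_g\,e^\perp\cdot g^{-1}g^{-T}\nabla u_g=0\qquad\text{for each }f\in\mathbb Z^2.\tag{6}
$$

For $\mu\in\mathbb Z^2$, put

$$
u_g(x)=\exp(2\pi i\,\mu\cdot gx).
$$

Every component solves its equation with the same eigenvalue $4\pi^2|\mu|^2$. A side consists of points $x_0+se$ with $x_0\in\mathbb Z^2$. There $u_g=\exp(2\pi is\,\mu\cdot ge)$, which depends on $g$ only through $ge$. So the continuity conditions hold.

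To check (6), use $\nabla u_g=2\pi i\,u_g\,g^T\mu$ and $g^{-T}e^\perp=(ge)^\perp/\det g$. The left side of (6) becomes

$$
2\pi i\,\exp(2\pi is\,\mu\cdot f)\,(f^\perp\cdot\mu)\sum_{a\cdot e=f_1,\ b\cdot e=f_2}w(a)w(b)\det g .
$$

Pairs of rows with $\det g=0$ may be included, since they contribute nothing. For every pair in the sum,

$$
|e|^2\det g=f_1\,(b\cdot e^\perp)-f_2\,(a\cdot e^\perp).
$$

By Lemma D.1, the first term sums to zero over $b$, and the second sums to zero over $a$. Hence (6) holds.

These eigenfunctions are linearly independent, so $\mathcal N_{\exp}(\Lambda)\ge(1+o(1))\Lambda/(4\pi)$. Weyl's law gives $\mathcal N(\Lambda)=O(\Lambda)$, and the theorem follows. ∎
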